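# Bit Error Rate is Convex Above a Fixed Multiple of the Decoding Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract— Convex optimization of a communication system requires knowing where its bit error rate (BER) is convex. For maximum-likelihood detection in the AWGN channel, the known guarantee starts at an SNR proportional to the dimension divided by the squared minimum distance. This dependence on dimension is removed. Let $\gamma_0$ be the SNR at which the largest symbol error probability equals 0.1. For every constellation and bit mapping, all pairwise error probabilities and the BER are non-increasing above $4\gamma_0$ and convex, in both SNR and noise power, above $16\gamma_0$. Neither statement holds with a factor below 4. For systematic binary linear codes with BPSK, a second boundary is found that does not require a small block error probability: parity checks of weight at most $r$ give a convex BER for $E_s/N_0\ge4\ln(22r)$, at every length. For long Reed–Muller and polar codes of fixed rate, convexity holds from any fixed SNR above the BPSK Shannon limit and the design SNR, respectively.**

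## I. INTRODUCTION

In a convex design problem every local optimum is global, and efficient algorithms are available to find it [1]. In power allocation, precoding and jamming the objective is often an error rate, so one needs to know at which SNR that rate is convex. Coded systems offer no closed-form expression to differentiate, and the answer has to come from geometry.

Azizoglu [2] treated binary detection. Loyka, Kostina and Gagnon studied the symbol error rate (SER) of the maximum-likelihood (ML) detector for arbitrary constellations [3], and then its pairwise probabilities of error (PEP) and BER [4]. They proved convexity once every decision region contains a typical noise sphere. They also asked how high such an SNR is, and conjectured that capacity-achieving codes have convex error rates from their design SNR onward [5][6].

Reliable decoding does not require decision regions to contain noise spheres. For a binary code of length $n$ and Hamming distance $d$, the condition of [4] demands $E_s/N_0>n/(2d)$. This grows without bound for Reed–Muller, polar and convolutional codes of fixed rate, although they operate at a fixed SNR.

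We show that the relevant scale is the decoding threshold. For any constellation, all PEPs and the BER are convex from 16 times that threshold. For the PEPs as functions of noise power, this locates the convexity boundary of every constellation up to an absolute factor. We then turn to long linear codes whose block error probability may tend to one, and obtain length-independent boundaries for low-density parity-check (LDPC) and convolutional codes. Finally, we prove the conjectured convexity of the BER for long Reed–Muller and polar codes, with an arbitrarily small SNR margin.

## II. SYSTEM MODEL

The channel is

$$\mathbf r=\mathbf s+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I),\tag{1}$$

where $\mathbf s$ is one of $M\ge2$ distinct points $\mathbf s_1,\dots,\mathbf s_M\in\mathbb R^n$ of unit average energy. The SNR is $\gamma=1/\sigma_0^2$ and the noise power is $P_N=\sigma_0^2$. The Euclidean norm is $\|\cdot\|$, and $Q$ is the Gaussian tail function.

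The ML detector selects the nearest point, so its decision regions $\Omega_j$ are convex polyhedra. As in [4], $d_{\min}$ is half the smallest distance between points, and the PEP is the probability of an actual decision,

$$P_{ij}=\Pr[\mathbf r\in\Omega_j\mid\mathbf s=\mathbf s_i],\qquad i\ne j.\tag{2}$$

The conditional SER is $P_{ei}=\sum_{j\ne i}P_{ij}$, and

$$\mathrm{BER}=\sum_i\sum_{j\ne i}\frac{h_{ij}}{\log_2M}\Pr[\mathbf s=\mathbf s_i]\,P_{ij},\tag{3}$$

where $h_{ij}$ is the Hamming distance between labels. Each $P_{ei}$ is non-increasing in $\gamma$. We call

$$\gamma_0=\min\{\gamma:\ P_{ei}(\gamma)\le0.1\text{ for all }i\}\tag{4}$$

the *decoding threshold*.

For a nonzero binary linear code with BPSK, we write $\gamma_s=E_s/N_0=\gamma/(2n)$. Codewords are identified with their supports, $|a|$ is the weight of $a$, and $\oplus$ is addition modulo 2. A nonzero codeword is *minimal* if it contains no other nonzero codeword. Every codeword is a disjoint union of minimal ones.

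## III. KNOWN CONVEXITY PROPERTIES

The closest earlier results are recalled for comparison.

**Theorem 1 (Theorems 3 and 4 in [4], Theorem 2 in [6]):** All PEPs and the BER are convex in the SNR for

$$\gamma\ge(n+\sqrt{2n})/d_{\min}^2.\tag{5}$$

The SER is convex for $\gamma\ge(n-2)/d_{\min}^2$.

For the SER a dimension-free statement is also available. Ehrhard's inequality [7] makes $Q^{-1}(P_{ei})$ concave in $\sqrt\gamma$, so $P_{ei}$ is convex wherever it is at most $1/2$. This argument does not reach the PEP or the BER, which may even increase with the SNR while every $P_{ei}$ is arbitrarily small (Theorem 3 below).

## IV. CONVEXITY OF PAIRWISE PROBABILITY OF ERROR

Since the BER is built from PEPs, we begin with these. The following is the main result.

**Theorem 2:** For any constellation in any dimension, every PEP is

a) a non-increasing function of the SNR for $\gamma\ge4\gamma_0$;

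b) a strictly convex function of the SNR for $\gamma\ge16\gamma_0$.

**Proof:** See Appendix.

The two margins are about 6 dB and 12 dB. Cantelli's inequality and the union bound give

$$\gamma_0d_{\min}^2\le\min\{n+3\sqrt{2n},\ 2\ln(5M)\}.\tag{6}$$

Hence Theorem 2 recovers (5) up to an absolute factor, and it can be better by an unbounded one. For orthogonal signals, the required value of $\gamma d_{\min}^2$ falls from more than $M$ to $32\ln(5M)$.

A margin is necessary, and the one in part (a) is exact.

**Theorem 3:** For every $K<4$ there is a constellation with a PEP that is neither monotone nor convex on $\gamma\ge K\gamma_0$. The same is true of the BER for a suitable bit mapping and unequal priors. Both claims remain true if 0.1 in (4) is replaced by any smaller positive number.

**Proof:** See Appendix.

The best factor in Theorem 2(b) therefore lies between 4 and 16. We do not determine it.

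## V. CONVEXITY OF THE BER

**Theorem 4:** For any constellation, bit mapping and priors, the BER of the ML detector is non-increasing for $\gamma\ge4\gamma_0$ and convex for $\gamma\ge16\gamma_0$.

**Proof:** Apply Theorem 2 to each term of (3). Q.E.D.

Thus the conjecture of [5] holds, after a factor 16 in SNR, for every code whose maximal error probability at its design SNR is at most 0.1.

For a long convolutional code, $\gamma_0$ is a pessimistic reference: some error occurs in almost every block, although the BER is small. The next result covers this situation. Let $I$ be a set of positions containing an information set, and put

$$\mathrm{BER}_I=\frac1{|I|}\sum_{j\in I}\Pr[\text{bit }j\text{ of the ML codeword is wrong}].\tag{7}$$

This is (3) when $I$ holds the message bits of a systematic encoder. It is the code-bit error rate when $I$ holds all positions.

**Theorem 5:** Consider a binary linear code with BPSK and ML decoding. Suppose that, for some $\beta>0$ and $0<\delta\le1/20$,

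$$\sum_{a\text{ minimal},\ a\ni j}|a|^3e^{-\beta|a|}\le\delta\quad\text{for every position }j.\tag{8}$$

Then $\mathrm{BER}_I$ is decreasing and convex in the SNR for $\gamma_s\ge4(\beta+\delta)$.

**Proof:** See Appendix.

**Corollary 5.1:** If the code is defined by parity checks of weight at most $r$, where $r\ge2$, then $\mathrm{BER}_I$ is convex for

$$\gamma_s\ge4\ln(22r),\tag{9}$$

regardless of length, minimum distance and column weights. Conversely, for $r\ge5$, no boundary below $\frac12[Q^{-1}(2/r)]^2=\ln r-O(\ln\ln r)$ is valid for the code-bit error rate of all such codes.

**Proof:** See Appendix.

**Corollary 5.2:** Let a noncatastrophic convolutional code have $A_w$ error events of weight $w$ starting at a given time. Choose $\beta$ with $\sum_ww^4A_we^{-\beta w}\le1/20$. Under Viterbi decoding, every zero-terminated version of the code has convex $\mathrm{BER}_I$ for $\gamma_s\ge4\beta+0.2$.

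**Proof:** Such a $\beta$ exists because $A_w$ grows at most exponentially. A minimal codeword is a single error event, and at most $w$ shifts of an event of weight $w$ contain a given position. This gives (8). Q.E.D.

When light codewords are few, the margin above the decoding threshold disappears asymptotically.

**Theorem 6:** Consider binary linear codes with BPSK and ML decoding, of length $n\to\infty$ and Hamming distance $d$. Assume that

- $d/\ln n\to\infty$;
- for each fixed $L$, at most $e^{o(d)}$ codewords have weight at most $Ld$;
- the block error probability is at most $1/2$ at a fixed $\gamma_s=\gamma_*$.

Then, for every $\gamma_1>\gamma_*$ and all large $n$, the BER is convex on $\gamma_s\ge\gamma_1$, for any bit mapping and priors.

**Proof:** See Appendix.

**Corollary 6.1:** Let $0<R<1$, and let the BPSK capacity at $\gamma_*$ exceed $R$. Theorem 6 applies to Reed–Muller codes whose rates tend to $R$, and to polar codes of rate $R$ designed for $\gamma_*$.

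**Proof:** For Reed–Muller codes, the block error probability vanishes [8, Theorem 1] and $d=n^{1/2+o(1)}$. For polar codes it is eventually below $2^{-n^{0.4}}$ [9]; since it is at least $Q(\sqrt{2\gamma_*d})$, we have $d=\Omega(n^{0.4})$. A polar code lies in a Reed–Muller code of the same minimum distance. For fixed $\ell$, a Reed–Muller code of length $2^m$ has at most $2^{O(m^{\ell+1})}$ words of weight at most $2^{\ell-1}d$ [10, Theorem 7]. This is $e^{o(d)}$. Q.E.D.

## VI. CONVEXITY OF THE PEP AND BER IN NOISE POWER

Noise power is the variable controlled by a jammer [2]. No further margin is needed for it.

**Theorem 7:** The convexity guarantees of Theorems 2, 4, 5 and 6 and their corollaries also hold in $P_N$, under the same assumptions and over the same SNR ranges.

**Proof:** The Appendix establishes convexity in $P_N$ first and deduces convexity in the SNR from it. Q.E.D.

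In this variable there is a converse for each individual constellation.

**Corollary 7.1:** For any constellation, let $\gamma_c$ be the infimum of those $\gamma$ for which all PEPs are convex in $P_N$ on $(0,1/\gamma]$. Then

$$\gamma_0/10\le\gamma_c\le16\gamma_0.$$

**Proof:** The upper bound is Theorem 7. If $\gamma>\gamma_c$, each $P_{ei}$ is convex on $(0,1/\gamma]$, tends to zero with $P_N$, and is at most one. It is therefore at most 0.1 at $P_N=1/(10\gamma)$. Q.E.D.

## VIII. APPENDIX

Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$ and $\varphi$ its density. Integrals over lower-dimensional sets use surface measure. Boldface is dropped for most vectors.

Put $D=\lambda\,d/d\lambda$, where $\lambda$ is proportional to $\sqrt\gamma$. Then

$$4P_N^2\frac{d^2f}{dP_N^2}=(D^2+2D)f,\qquad 4\gamma^2\frac{d^2f}{d\gamma^2}=(D^2-2D)f.\tag{10}$$

An error rate $f$ is non-negative and tends to zero with $P_N$. If $(D^2+2D)f>0$ above some SNR, then in that range $f$ is strictly convex in $P_N$ and hence increasing in $P_N$. Thus $Df\le0$, and $f$ is also strictly convex in $\gamma$. For convexity it therefore suffices to prove $(D^2+2D)f>0$.

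**Lemma 1:** Let $F\subset\mathbb R^n$ be a convex polyhedron of dimension $m$. Put $S=\int_F\varphi$, let $\mathbb E_F$ denote the mean under the density $\varphi/S$ on $F$, and let $z=\mathbb E_Fx$. Then

$$\mathbb E_F\|x\|^2\le\|z\|^2+m,\qquad S\le(2\pi)^{-(n-m)/2}e^{-\|z\|^2/2}.$$

**Proof:** Since $z\in F$, the field $(x-z)\varphi(x)$ has non-negative flux out of $F$. Its divergence within $F$ is $(m-\langle x-z,x\rangle)\varphi$, which gives the first claim. The second follows from Jensen's inequality:

$$(2\pi)^{-(n-m)/2}\ge\int_F\varphi(x-z)=S\,\mathbb E_Fe^{\langle x,z\rangle-\|z\|^2/2}\ge Se^{\|z\|^2/2}.$$

Q.E.D.

**Proof of Theorem 2:** The proof in [4] shows that an integrand is positive at every point. Here we instead expand about the Gaussian barycenter of the decision region and estimate the contributions of its facets. Facet estimates are also used for Gaussian perimeter in [12].

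Two elementary facts are needed. The Neyman–Pearson lemma gives

$$\mu(A)\ge1-Q(1)\ \Longrightarrow\ \mu(A+w)\ge Q(\|w\|-1).\tag{11}$$

The bound $Q(y)\ge(2\pi)^{-1/2}e^{-y^2/2}/(y+1/y)$ and the growth of $e^x/x^2$ for $x\ge2$ give

$$Q(x-1)\ge\frac{e^{x-1/2}}{\sqrt{2\pi}\,x}e^{-x^2/2}\ge0.4\,xe^{-x^2/2}\ge e^{-x^2/2},\qquad x\ge2.5.\tag{12}$$

(i) *Normalization.* Fix $\gamma$, move the origin to $s_i$, and rescale to unit noise variance. Take $\epsilon=1/2$ in part (a) and $\epsilon=1/4$ in part (b), so that $\epsilon^2\gamma\ge\gamma_0$. Then

$$\mu(\epsilon(\Omega_k-s_k))\ge0.9>1-Q(1)\quad\text{for all }k.\tag{13}$$

Also $Q(\epsilon\|s_j\|/2)\le0.1$, so $\epsilon\|s_j\|\ge2.56$. Any $x\in\Omega_k$ satisfies

$$\|x-s_k\|\le\|x\|,\qquad\text{and hence}\qquad\|s_k\|\le2\|x\|.\tag{14}$$

Write $P=P_{ij}=\mu(\Omega_j)$ and $\mathbb E=\mathbb E_{\Omega_j}$, and define

$$z=\mathbb Ex,\qquad Z=\|z\|^2,\qquad\kappa=n-\mathbb E\|x\|^2+Z,\qquad\eta=-\ln P-Z/2.$$

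Lemma 1 gives $\kappa,\eta\ge0$, and (14) gives $\|z\|\ge1.28/\epsilon$. Differentiating $\mu(\lambda\Omega_j)=\lambda^n\int_{\Omega_j}\varphi(\lambda x)\,dx$ at $\lambda=1$,

$$DP/P=\kappa-Z,\qquad D^2P/P=\mathbb E\big[(n-\|x\|^2)^2-2\|x\|^2\big].\tag{15}$$

(ii) *First derivative.* By log-concavity of Gaussian measure [11], the function

$$G(\lambda,w)=\ln\mu(\lambda(\Omega_j-s_j)+w)$$

is jointly concave for $\lambda>0$. At $(1,s_j)$ its value is $\ln P$, its derivative in $\lambda$ is $\kappa+\langle s_j-z,z\rangle$, and its gradient in $w$ is $-z$. Its tangent plane and (14) yield

$$G(\epsilon,z)\le\ln P-(1-\epsilon)\kappa+\epsilon\langle s_j-z,z\rangle\le\ln P-(1-\epsilon)\kappa+\epsilon Z.$$

On the other hand, $G(\epsilon,z)\ge-Z/2$ by (11)–(13). Therefore

$$(1-\epsilon)\kappa+\eta\le\epsilon Z.\tag{16}$$

For $\epsilon=1/2$ this gives $\kappa\le Z$, which proves part (a). From now on $\epsilon=1/4$, so $Z>26$.

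(iii) *Second derivative.* Let $k$ range over the points for which $F_k=\Omega_j\cap\Omega_k$ is a facet. Let $h_k$ be the distance from $z$ to its hyperplane, and put

$$\nu_k=\frac{h_k}P\int_{F_k}\varphi,\qquad z_k=\mathbb E_{F_k}x,\qquad u_k=\|z_k\|.$$

For a polynomial $p$, the divergence theorem applied to $(x-z)p\varphi$ reads

$$\mathbb E\big[(n-\|x\|^2+\langle z,x\rangle)p+\langle x-z,\nabla p\rangle\big]=\sum_k\nu_k\,\mathbb E_{F_k}p.$$

The choice $p=1$ gives $\sum_k\nu_k=\kappa$. The choice $p=n-\|x\|^2-\langle z,x\rangle$, together with (15), gives

$$D^2P/P=\mathbb E\langle z,x\rangle^2-2Z+\sum_k\nu_k\,\mathbb E_{F_k}p.$$

Here $\mathbb E\langle z,x\rangle^2\ge Z^2$. By Lemma 1,

$$\mathbb E_{F_k}p\ge1-u_k^2-\langle z,z_k\rangle\ge1-\tfrac32u_k^2-\tfrac12Z.$$

The dimension has now cancelled, and

$$(D^2+2D)P/P\ge Z^2-4Z-\kappa(Z/2-3)-\tfrac32\sum_k\nu_ku_k^2.\tag{17}$$

(iv) *Distant facets.* Since $z_k$ lies in both $\Omega_k$ and $\Omega_j$, (14) gives $\epsilon\|s_k\|\le u_k/2$ and $u_k/2\ge2.56$. The sets $\epsilon\Omega_k$ have disjoint interiors, so (11)–(13) imply

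$$1\ge\sum_k\mu(\epsilon\Omega_k)\ge\sum_kQ(u_k/2-1)\ge0.2\sum_ku_ke^{-u_k^2/8}.\tag{18}$$

Put $T=\frac43(Z+2\eta)$, so that $P=e^{-3T/8}$ and $T\ge Z$. If $u_k^2>T$, then $h_k\le\|z_k-z\|\le2u_k$, and Lemma 1 gives

$$\nu_k\le0.8\,u_ke^{-u_k^2/8}\,e^{-3(u_k^2-T)/8}.$$

Since $ye^{-3y/8}<1$ for $y\ge0$, (18) yields

$$\sum_k\nu_ku_k^2\le\kappa T+\sum_{u_k^2>T}\nu_k(u_k^2-T)\le\kappa T+4.$$

Insert this in (17), and use $\kappa\le(Z-4\eta)/3$ from (16):

$$\frac{(D^2+2D)P}P\ge Z^2-4Z-6-\frac{Z-4\eta}3\Big(\frac52Z-3+4\eta\Big)\ge\frac{Z^2}6-3Z-6.$$

The last step holds because the subtracted product decreases in $\eta\ge0$. The result is positive for $Z>26$. Q.E.D.

**Proof of Theorem 3:** The claim is invariant under scaling. Put $m=\sqrt{2\ln N}$ and $\alpha=\sqrt3/2$, and let $\rho>3/2$. In $\mathbb R^{N+1}$, with orthonormal basis $e_0,\dots,e_N$, take

$$s_\pm=\pm\alpha me_0,\qquad s_k=\rho me_k\quad(1\le k\le N).$$

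Transmit these points with amplitude $\lambda$ in unit noise. The maximum $X=\max_{k\ge1}\xi_k$ satisfies $\Pr[X\le m]\to1$. For fixed $0<\tau<1$ and large $N$, it also satisfies

$$\Pr[X\le(1-\tau)m]\le e^{-NQ((1-\tau)m)}\le e^{-N^\tau}.$$

At $\lambda=1$, divide each metric $\langle r,s\rangle-\|s\|^2/2$ by $m^2$. In probability, the transmitted point has limit $3/8$ or $\rho^2/2$. The best incorrect $s_k$ has limit $\rho-\rho^2/2<3/8$, and an incorrect $s_\pm$ has a negative limit. Hence $\max_iP_{ei}\to0$, and the decoding threshold eventually lies below $\lambda=1$.

Comparing metrics at a general $\lambda$ shows that the PEP from $s_-$ to $s_+$ equals $\mathbb E\,Q(m\psi(\lambda,X/m))$, where

$$\psi(\lambda,x)=\lambda\alpha+\alpha^{-1}\max\{0,\ \rho x-\lambda(\rho^2-\alpha^2)/2\}.$$

By the estimates on $X$, this PEP is $\exp(-m^2\psi(\lambda,1)^2/2+o(m^2))$. For $\lambda<\lambda^*=2\rho/(\rho^2-\alpha^2)$, the function $\psi(\lambda,1)$ has slope $(3\alpha^2-\rho^2)/(2\alpha)<0$. Moreover $\lambda^*\to2$ as $\rho\downarrow3/2$.

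We may therefore choose $\sqrt K<\lambda_1<\lambda_2<\lambda^*$. For large $N$, the PEP is larger at $\lambda_2$ than at $\lambda_1$. Since it tends to zero at infinite SNR, it is neither monotone nor convex above $K\gamma_0$.

For the BER, fix such an $N$ and add remote, widely separated points until $M=2^\ell$ with $\ell\ge N$. Label $s_-$ with zeros, $s_+$ with ones, and the $s_k$ with words of weight one. Give $s_-$ a prior close to one. At $\lambda_1$ and $\lambda_2$, the BER then differs from the PEP by at most $1/\ell$ plus an arbitrarily small amount. Take $\ell$ large. Q.E.D.

**Two bounds for linear codes:** By symmetry, assume that the zero word is sent. After scaling, the output is $y\sim\mathcal N(t\mathbf1,\mathbf I)$ with $t=\sqrt{2\gamma_s}$; call its density $\varphi_t$. The ML word $\hat c$ minimizes $y(c)=\sum_{j\in c}y_j$. Any codeword $b$ contained in an ML word has $y(b)\le0$.

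First, suppose that $y(c_1),\dots,y(c_q)\le0$ throughout a convex polyhedron $F$ of codimension $k$. Zero and repeated words are allowed. Then

$$\int_F\varphi_t\le(2\pi)^{-k/2}\exp\Big(-\frac{4\gamma_s}{q^2}\sum_{p<p'}|c_p\oplus c_{p'}|\Big).\tag{19}$$

Indeed, on $F$ we have $\|y-t\mathbf1\|^2\ge\|y-t(\mathbf1-2c_p)\|^2$ for each $p$. The average of the right side over $p$ is at least $4t^2q^{-2}\sum_{p<p'}|c_p\oplus c_{p'}|$. Now apply Lemma 1 with origin $t\mathbf1$.

Second, take any set of words of weight at least $w$, and let $\pi(t)$ be the probability that one of them has $y(c)\le0$. The Gaussian isoperimetric inequality gives, as in [13],

$$\pi(t+\tau)\le Q\big(Q^{-1}(\pi(t))+\tau\sqrt w\big),\qquad\tau\ge0,\tag{20}$$

because the noise vectors avoiding this event at $t+\tau$ include the $\tau\sqrt w$-neighborhood of those avoiding it at $t$.

**Proof of Theorem 5:** Let $f(t)=\mathbb E|\hat c\cap I|$. By (10), we must show $tf''+3f'>0$. The reduction to minimal words is familiar from [14][15], and the final summation is of the kind used in cluster expansions [16].

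Put

$$x_a=e^{-\gamma_s|a|},\qquad U=\frac{t^2}{\sqrt{2\pi}}\sum_{a\text{ minimal}}|a|^{3/2}x_a.$$

Condition (8) implies $t^2|a|\ge8\beta|a|\ge8\ln20>23.9$ for every minimal $a$.

(i) *Differentiation.* The decision regions are the normal cones of the convex hull of the code. Their facets correspond to edges of the hull. Their ridges, meaning faces of codimension two, correspond to its two-dimensional faces.

For an edge $\{c,c'\}$, the word $a=c\oplus c'$ is minimal. Otherwise a splitting of $a$ into disjoint nonzero codewords $b,b'$ would give $c+c'=(c\oplus b)+(c\oplus b')$. A two-dimensional face projects one-to-one onto some pair of coordinates, so it is a triangle or a parallelogram.

Group the edges by the real difference $\sigma=c-c'$, taken up to sign, with support $a$. Let $T_\sigma\subset\sigma^\perp$ be the union of their facets, and put

$$S_\sigma=\int_{T_\sigma}\varphi_t,\qquad\Delta=\sum_j\sigma_j,\qquad\omega=\sum_{j\in I}\sigma_j.$$

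The divergence theorem gives $f'=-\sum_\sigma\omega\Delta|a|^{-1/2}S_\sigma$.

To differentiate $S_\sigma$, split $\mathbf1$ into components along and orthogonal to $\sigma$. The first contributes $-t\Delta^2S_\sigma/|a|$. The second contributes fluxes through ridges.

At the ridge of a parallelogram, the two parallel edges give opposite fluxes, which cancel. At the ridge of a triangle, the unit normal within $\sigma^\perp$ is supported on the union $\Theta$ of the three edge supports. Its inner product with $\mathbf1$ is thus at most $\sqrt{|\Theta|}$ in absolute value. Writing $S_\triangle$ for the integral of $\varphi_t$ over that ridge, we obtain

$$tf''+3f'\ge\sum_\sigma\frac{\omega\Delta}{\sqrt{|a|}}\Big(\frac{t^2\Delta^2}{|a|}-3\Big)S_\sigma-3t\sum_\triangle|\Theta|^2S_\triangle.\tag{21}$$

Every minimal $a$ occurs as a difference $\sigma=a$, since $\{0,a\}$ is an edge, and it has $\omega\ge1$. Keeping only these terms of the first sum, and replacing $T_a$ by all of $a^\perp$, gives at least $0.87U$.

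What remains of the first sum consists of integrals over $a^\perp\setminus T_a$, and over those $T_\sigma$ for which $\sigma$ has both signs. Their coefficients are at most $t^2|a|^{5/2}$ in absolute value.

(ii) *The remaining facet terms.* Consider pairs $(a,B)$ in which $a$ is minimal and $B$ is a nonempty set of disjoint minimal words meeting $a$. Require that the union $u$ of $B$ satisfy $|u|\le|v|$, where $v=u\oplus a$. Attach to each pair the three cones

$$\{y(u)=y(v)\le0\},\qquad\{y(a)=0,\ y(u)\le0\},\qquad\{y(a)=0,\ y(v)\le0\}.$$

We claim that these cover the remaining sets, up to null sets.

If $\sigma$ has both signs, partition the lighter endpoint of the edge into minimal words, and let $B$ consist of those meeting $a$. The facet lies in the first cone. Facets assigned to the same pair have disjoint relative interiors.

Next let $y\in a^\perp\setminus T_a$ lie on no ridge. Some minimal $b\ne a$ meets $a$ and has $y(b)\le0$. If not, some ML word $c$ would be disjoint from $a$, the word $c+a$ would also be ML, and $y$ would lie in $T_a$. Every minimal word inside $a\oplus b$ meets $a$, since otherwise it would be a proper part of $b$. Let $B$ partition the lighter of $b$ and $a\oplus b$. Then $y$ lies in the second or third cone.

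Let $g$ be a shortest word in the list $(a,B)$. For each cone, (19) applies with $q=3$, and

$$\tfrac49(|a|+|u|+|v|)\ge\tfrac14(|a|+|u|)+\tfrac34|g|.$$

Its integral is therefore at most $(2\pi)^{-1/2}W$, where

$$W=x_g\prod_{\text{other entries }b\text{ of the list}}x_b^{1/4}.\tag{22}$$

(iii) *Triangles.* Order the edge supports as $|a|\le|a'|\le|a\oplus a'|$. All three are minimal, so $a$ meets $a'$. Also $\Theta=a\cup a'$ and $|\Theta|\le2|a'|$.

Partition the lightest vertex into minimal words. Let $B$ consist of those meeting $\Theta$, and let $u$ be their union, possibly zero. The ridge lies in the cone

$$\{y(u)=y(u\oplus e)=y(u\oplus e')\le0\},$$

where $e,e'$ are the two edge supports at that vertex. There are three such cones for each list $(a,a',B)$, and distinct ridges have disjoint relative interiors.

Let $g$ be a shortest word of the list. Both $u\oplus e$ and $u\oplus e'$ have weight at least $|g|$: they are at least as heavy as $u$, and they are edge supports if $u=0$. Apply (19) to the four words $0,u,u\oplus e,u\oplus e'$. Their six distances sum to at least $|a|+|a'|+|u|+3|g|$. Hence the integral over the cone is at most $(2\pi)^{-1}W$, with $W$ as in (22).

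(iv) *Summation.* Put $q_b=e^{-\beta|b|}$, so that $x_b^{1/4}e^{\delta|b|}\le q_b$. For any word $e$, (8) gives

$$\sum_{b\text{ meets }e}|b|^3q_b\le\delta|e|,\qquad\sum_B\prod_{b\in B}x_b^{1/4}\le\exp(\delta|e|),\tag{23}$$

where $b$ is minimal and $B$ ranges over sets of minimal words meeting $e$. If only words with $|b|\ge|e|$ are allowed, the second bound improves to $\exp(\delta/|e|^2)$.

For pairs, fix $g$ and sum $|a|^{5/2}W$.

- The case $g=a$ contributes at most $|g|^{5/2}x_g(\exp(\delta/|g|^2)-1)\le\delta e^\delta|g|^{3/2}x_g$.
- The case $g\in B$ contributes at most $x_g\sum_{a\text{ meets }g}|a|^{5/2}q_a\le\delta|g|x_g$.

The remaining facet terms thus total at most $3\delta(e^\delta+1)U<0.31U$.

For triangles, fix $g$ and sum $|a'|^2W$. We may take $g=a$ or $g\in B$.

- The case $g=a$ contributes at most $x_ge^\delta\sum_{a'\text{ meets }g}|a'|^2q_{a'}\le\delta e^\delta|g|x_g$.
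- If $g\in B$, it meets one of $a,a'$, which meets the other. Summing over the rest of $B$ leaves at most $x_g|a|^2q_a|a'|^2q_{a'}$. Two applications of the first bound in (23) give a total of at most $2\delta^2|g|x_g$.

Since $t\sqrt{|g|}>4.8$, the subtracted term in (21) is at most

$$\frac{36t}{2\pi}(\delta e^\delta+2\delta^2)\sum_g|g|x_g<0.18U.$$

Altogether, $tf''+3f'\ge(0.87-0.31-0.18)U>0$. Q.E.D.

**Proof of Corollary 5.1:** We count minimal words as in [17]. A nonempty proper part of a minimal word violates a check, and the first violated check contains another position of the word. Growing the word from position $j$ shows that at most $r^{w-1}$ minimal words of weight $w$ contain $j$. For $\beta=\ln(20r)$, the sum in (8) is at most $r^{-1}\sum_ww^320^{-w}<1/20$. Theorem 5 with $\delta=1/20$ gives (9).

For the converse, fix $r\ge5$. Gallager's codes with column weight 3 and row weight $r$ include arbitrarily long ones of rate at least $1-3/r$ and distance at least $\alpha n$, for some $\alpha>0$ [18].

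At $t_1=Q^{-1}(2/r)$ the capacity is at most $1-2Q(t_1)=1-4/r$. By Fano's inequality, the block error probability there exceeds $1/r$ for large $n$. It therefore equals $1/r$ at some $t_n\ge t_1$, and the union bound keeps $t_n$ bounded.

The code-bit error rate is at least $\alpha/r$ at $t_n$. By (20), it tends to zero at $t_n+n^{-1/4}$. The slope of the chord between these two SNRs tends to $-\infty$. Convexity from any fixed $\gamma_s<t_1^2/2$ would then force the error rate at that SNR above one. Q.E.D.

**Proof of Theorem 6:** Condition on the transmitted word. It suffices to treat $f(t)=\mathbb Eh(\hat c)$, uniformly over functions with $h(0)=0$ and $1\le h(c)\le n$ otherwise.

Put $t_0=\sqrt{2\gamma_*}$ and $t_1=\sqrt{2\gamma_1}$. By (20), the block error probability at $t_1$ tends to zero. For large $n$, Theorem 2 therefore covers $t\ge4t_1$.

Let $t_1\le t\le4t_1$, and fix $L$ with $(t_1-t_0)^2L\ge32t_1^2$. Call a nonzero codeword short if its weight is at most $Ld$, and long otherwise. Let $\mathcal E$ be the event that $y(c)\le0$ for a long word or for two distinct short words. By (20), and by (19) with $q=3$,

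$$\Pr[\mathcal E]\le e^{-t^2d}+e^{-2t^2d/3+o(d)}.$$

Outside $\mathcal E$, $h(\hat c)$ equals the sum of $h(c)$ over short words with $y(c)\le0$. Hence

$$f(t)=\sum_{c\text{ short}}h(c)Q(t\sqrt{|c|})+\mathbb EV(y),$$

where the function $V$ does not depend on $t$, vanishes outside $\mathcal E$, and satisfies $|V|\le ne^{o(d)}$.

The first two derivatives of $\mathbb EV$ are $\mathbb E[VH]$ and $\mathbb E[V(H^2-n)]$, where $H=\sum_j(y_j-t)\sim\mathcal N(0,n)$. By Hölder's inequality, both are bounded in absolute value by

$$O(n^2)\,e^{o(d)}\Pr[\mathcal E]^{0.9}\le e^{-0.6t^2d+o(d)}.$$

A short word of weight $w$ contributes $h(c)\sqrt{w/(2\pi)}\,(t^2w-3)e^{-t^2w/2}$ to $tf''+3f'$. For large $n$ all these terms are positive, and one of weight $d$ exceeds $e^{-t^2d/2}$. It dominates the remainder uniformly on $[t_1,4t_1]$. Q.E.D.
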